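\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\cC}{\bm{\mathcal C}}
\newcommand{\bD}{{\bm \Delta}}
\newcommand{\bS}{{\bm \Sigma}}
\newcommand{\bG}{{\bm \Gamma}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bB}{{\bm B}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bW}{{\bm W}}

\begin{document}

\title{A Short Proof of Support Recovery for Multi-Attribute Differential Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the group lasso penalized D-trace estimator of the difference between two Gaussian precision matrices, when every node of the underlying graph carries several attributes. Tugnait showed that, under an irrepresentability condition, this estimator is accurate in every block and recovers the differential graph with high probability. We give a short proof of that theorem with the same hypotheses, constants and probability. Convexity alone bounds the group norm of any minimizer, and one test direction in the optimality condition then rules out all false edges. No primal-dual witness is constructed and no random matrix is inverted. The argument also halves the error bound and admits a smaller tuning parameter.
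\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{aussian} graphical models record conditional independence through the zeros of a precision matrix. When two populations have precision matrices ${\bm \Omega}_x$ and ${\bm \Omega}_y$, the nonzero entries of $\bD={\bm \Omega}_y-{\bm \Omega}_x$ define a differential graph, which may be sparse even if neither precision matrix is. In the multi-attribute (MA) setting \cite{Kolar2014}, each of $p$ nodes holds $m$ variables, and edges correspond to nonzero $m\times m$ blocks of $\bD$.

Tugnait \cite{Tugnait2024} estimates $\bD$ by minimizing a D-trace loss with a group lasso penalty. The main result, \cite[Theorem 1]{Tugnait2024}, bounds the blockwise error and shows that the graph is recovered without thresholding. Its proof takes four lemmas and more than eighty numbered formulas. This paper is about a simpler way to prove it.

\subsection{Related Work}
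The D-trace loss was introduced in \cite{Zhang2014} and applied to differences of precision matrices, with $m=1$, in \cite{Yuan2017,Jiang2018}. The analysis in \cite{Tugnait2024}, extended to non-convex penalties in \cite{Tugnait2025}, uses the primal-dual witness method of \cite{Wainwright2009,Ravikumar2011}. It solves an auxiliary problem on the true support, expands the inverse of the restricted sample Hessian in a Neumann series, transfers irrepresentability from the population Hessian to the sample Hessian, and verifies strict dual feasibility.

Shorter witness arguments exist for related estimators. Lin, Drton and Shojaie \cite{Lin2016} treat a quadratic loss with a lasso penalty by expanding the gradient about its population value, as we do; see also \cite{Janofsky2018} for group penalties and \cite{Lee2015} for a general framework. On that route one still has to show that the auxiliary problem has a solution, bound its error, complete it to a primal-dual pair, and pass from that pair to all minimizers of the original problem.

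Closest to our proof is the witness-free argument of van de Geer and B\"uhlmann for the lasso \cite[Lemmas 6.1--6.2]{vdGB2009}. Our test direction is the block version of theirs, and the $\ell_1$ contraction behind it is already used by Tropp \cite{Tropp2004}. In those lemmas, irrepresentability is imposed on the Hessian of the loss being minimized. To replace that Hessian by an approximation, \cite[Sec.\ 11]{vdGB2009} relies on an oracle inequality under a compatibility condition. We rely instead on a crude bound for the norm of the estimator, of the kind familiar from slow rates for the lasso \cite[proof of Theorem 7.20]{Wainwright2019}.

\subsection{Our Contributions}
Our observation is that this crude bound is enough. The tuning parameter of \cite{Tugnait2024} dominates the gradient noise on the entire group-norm ball whose radius is twice the norm of the true difference, and convexity places every minimizer in that ball. The argument of \cite{vdGB2009} can therefore be run directly with the population Hessian. This removes the auxiliary problem, the witness and the perturbation of inverses, and it calls for no oracle inequality or compatibility condition in their place. The only result we quote is a chi-square tail bound.

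\subsection{Outline and Notation}
Sec.\ \ref{GM} defines the estimator. Sec.\ \ref{TA} states the theorem and the deterministic proposition behind it. The proofs are in Appendices \ref{appA} and \ref{appB}.

Let $[p]=\{1,\dots,p\}$. For a matrix $\bB$, the symbols $\|\bB\|_F$, $\|\bB\|_1$, $\|\bB\|_\infty$ and $\|\bB\|_{1,\infty}$ denote its Frobenius norm, the sum of its absolute entries, its largest absolute entry and its largest absolute row sum. As in \cite{Kolar2014}, $\cC(\cdot)$ replaces each block of a partitioned matrix by the Frobenius norm of that block. For $\bA\in\mathbb{R}^{mp\times mp}$ with $m\times m$ blocks $\bA^{(k\ell)}$, we abbreviate
\begin{align*}
 |\bA|_1 &= \|\cC(\bA)\|_1=\textstyle\sum_{k,\ell}\|\bA^{(k\ell)}\|_F\,,\\
 |\bA|_\infty &= \|\cC(\bA)\|_\infty=\textstyle\max_{k,\ell}\|\bA^{(k\ell)}\|_F\,.
\end{align*}
These norms are dual under $\langle\bA,\bB\rangle={\rm tr}(\bA^\top\bB)$, and block multiplication gives
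\begin{equation}
 |\bB_1\bA\bB_2|_\infty\le|\bB_1|_\infty\,|\bA|_1\,|\bB_2|_\infty\,. \label{triple}
\end{equation}

We identify $\bA$ with the vector that stacks the blocks $\bA_e={\rm vec}(\bA^{(k\ell)})$, $e=(k,\ell)\in[p]^2$, so that $(mp)^2\times(mp)^2$ matrices act on $\bA$. Such matrices are partitioned into $m^2\times m^2$ blocks. A subscript $T\subseteq[p]^2$ selects the blocks indexed by $T$.

\section{Group Lasso Penalized D-Trace Loss} \label{GM}
Let $p\ge2$. We observe $n_x$ i.i.d.\ vectors ${\bm x}(t)\sim{\cal N}({\bm 0},\bS_x^\ast)$ and $n_y$ i.i.d.\ vectors ${\bm y}(t)\sim{\cal N}({\bm 0},\bS_y^\ast)$ in $\mathbb{R}^{mp}$, where $\bS_x^\ast,\bS_y^\ast\succ{\bm 0}$. Put $n=\min(n_x,n_y)$ and
\[
 \hat\bS_x=\frac1{n_x}\sum_t{\bm x}(t){\bm x}^\top(t)\,,\quad
 \hat\bS_y=\frac1{n_y}\sum_t{\bm y}(t){\bm y}^\top(t)\,.
\]
The target is $\bD^\ast=(\bS_y^\ast)^{-1}-(\bS_x^\ast)^{-1}$. The estimator $\hat\bD$ minimizes $L_\lambda(\bD)=L(\bD)+\lambda|\bD|_1$ over $\mathbb{R}^{mp\times mp}$, where
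\[
 L(\bD)=\tfrac12{\rm tr}(\hat\bS_x\bD\hat\bS_y\bD^\top)-{\rm tr}\big(\bD(\hat\bS_x-\hat\bS_y)\big)\,.
\]
The edges of the true graph ${\cal G}_{\Delta^\ast}$ are given by the nonzero blocks of $\bD^\ast$, and those of the estimated graph ${\cal G}_{\hat\Delta}$ by the nonzero blocks of $\hat\bD_{sym}=\frac12(\hat\bD+\hat\bD^\top)$.

The population and sample Hessians are the Tracy-Singh products $\bG^\ast=\bS_y^\ast\boxtimes\bS_x^\ast$ and $\hat\bG=\hat\bS_y\boxtimes\hat\bS_x$, that is, the matrices of the maps
\[
 \bG^\ast\bA=\bS_x^\ast\bA\bS_y^\ast\,,\qquad \hat\bG\bA=\hat\bS_x\bA\hat\bS_y\,.
\]
In blocks, $\bG^\ast_{e,f}=\bS_y^{\ast(\ell j)}\otimes\bS_x^{\ast(ki)}$ for $e=(k,\ell)$ and $f=(i,j)$. Both Hessians are symmetric, with $\bG^\ast\succ{\bm 0}$ and $\hat\bG\succeq{\bm 0}$. Thus $L$ is convex. Moreover,
\begin{equation}
 \nabla L(\bD)=\hat\bG\bD-(\hat\bS_x-\hat\bS_y),\quad
 \bG^\ast\bD^\ast=\bS_x^\ast-\bS_y^\ast\,. \label{grad}
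\end{equation}

\section{Theoretical Analysis} \label{TA}
All statements are non-asymptotic, so $p$, $s$ and $\lambda$ may depend on $n$. Let $S=\{e\in[p]^2:\bD^\ast_e\ne{\bm 0}\}$ and $s=|S|$. The constants of \cite{Tugnait2024} are
\begin{align*}
 M&=\max\{|\bS_x^\ast|_\infty\,,|\bS_y^\ast|_\infty\}\,,\\
 M_\Sigma&=\max\{\|\cC(\bS_x^\ast)\|_{1,\infty}\,,\|\cC(\bS_y^\ast)\|_{1,\infty}\}\,,\\
 \kappa_\Gamma&=\|\cC\big((\bG^\ast_{S,S})^{-1}\big)\|_{1,\infty}\,,\\
 \bar\sigma_{xy}&=\max_i\max\{[\bS_x^\ast]_{ii}\,,[\bS_y^\ast]_{ii}\}\,,\\
 C_0&=40\,m\,\bar\sigma_{xy}\sqrt{2\big(\tau+\ln(4m^2)/\ln p\big)}\,.
\end{align*}
(The display defining $\kappa_\Gamma$ in \cite{Tugnait2024} omits a pair of parentheses. The form above is the one written out and used in the proof of Lemma 3 there. If $S$ is empty, $\kappa_\Gamma=0$.) The {\it irrepresentability condition} is that, for some $\alpha\in(0,1)$,
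\begin{equation}
 \max_{e\in S^c}\|\cC\big(\bG^\ast_{e,S}(\bG^\ast_{S,S})^{-1}\big)\|_1\le1-\alpha\,. \label{irr}
\end{equation}
Further, set
\begin{align*}
 \bar C_\alpha&=\frac{1-\alpha}{2(2M+1)-2\alpha M}\,,\\
 C_{M\kappa}&=1.5\big(1+\kappa_\Gamma\min\{sM^2,M_\Sigma^2\}\big)\,,\\
 K&=3s\kappa_\Gamma MC_{M\kappa}/(\alpha\bar C_\alpha)\,,\\
 C_{b1}&=3\kappa_\Gamma\max\{8/\alpha,K\}\,,\qquad C_{b2}=9s\kappa_\Gamma^2M^2\,.
\end{align*}

\noindent{\bf Theorem 1} (\cite[Theorem 1]{Tugnait2024}). Assume the model of Sec.\ \ref{GM} and (\ref{irr}). Let $\tau>2$ and $\epsilon_n=C_0\sqrt{\ln(p)/n}$, and suppose that
\begin{align}
 \lambda&=\max\{8/\alpha,K\}\,\epsilon_n\,, \label{lam}\\
 n&>\max\Big\{\frac1{\min\{M^2,1\}},\,81M^2s^2\kappa_\Gamma^2,\,K^2\Big\}C_0^2\ln p\,. \label{size}
\end{align}
Then with probability $>1-2/p^{\tau-2}$, the function $L_\lambda$ has a unique minimizer $\hat\bD$ and the following hold.
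\begin{itemize}
\item[(i)] $\|\cC(\hat\bD-\bD^\ast)\|_\infty\le(C_{b1}+C_{b2})\,\epsilon_n$.
\item[(ii)] $\hat\bD_{S^c}={\bm 0}$.
\item[(iii)] $\|\cC(\hat\bD-\bD^\ast)\|_F\le\sqrt s\,\|\cC(\hat\bD-\bD^\ast)\|_\infty$.
\item[(iv)] If $\|\bD^{\ast(k\ell)}\|_F\ge2(C_{b1}+C_{b2})\,\epsilon_n$ for all $(k,\ell)\in S$, then ${\cal G}_{\hat\Delta}={\cal G}_{\Delta^\ast}$. $\quad\bullet$
\end{itemize}

We derive Theorem 1 from a statement that involves no probability.

\smallskip
\noindent{\bf Proposition 1}. Assume (\ref{irr}). Let $\hat\bS_x,\hat\bS_y\succeq{\bm 0}$, $\epsilon\in(0,M]$ and $\lambda$ satisfy
\begin{gather}
 |\hat\bS_x-\bS_x^\ast|_\infty\le\epsilon\,,\qquad|\hat\bS_y-\bS_y^\ast|_\infty\le\epsilon\,, \label{event}\\
 \alpha\lambda\ge4\big(2+3M|\bD^\ast|_1\big)\epsilon\,. \label{cond}
\end{gather}
Then $L_\lambda$ attains its minimum, and every minimizer $\hat\bD$ satisfies
\[
 \hat\bD_{S^c}={\bm 0}\,,\qquad|\hat\bD-\bD^\ast|_\infty\le\tfrac32\kappa_\Gamma\lambda\,.
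\]
If also $3Ms\kappa_\Gamma\epsilon<1$, the minimizer is unique. $\quad\bullet$

\smallskip
Proposition 1 is proved in Appendix \ref{appA}. Appendix \ref{appB} checks its hypotheses in the setting of Theorem 1.

\smallskip
\noindent{\bf Remark 1}: {\it Convergence Rate}. Let $s\ge1$ and $\epsilon=\epsilon_n<M$, and choose $\lambda$ to give equality in (\ref{cond}). By Proposition 1, together with Lemma 1 and (\ref{need}) in Appendix \ref{appB}, with probability $>1-2/p^{\tau-2}$ every minimizer has no false edges and obeys
\[
 \|\hat\bD-\bD^\ast\|_F\le48\,\alpha^{-1}\kappa_\Gamma^2M^2\,s^{1.5}\,\epsilon_n\,.
\]
With the choice (\ref{lam}), \cite[Remark 1]{Tugnait2024} obtains the power $s^{1.5}$ when $M_\Sigma$ is bounded and $s^{2.5}$ otherwise. The power $s^{1.5}$ also appears in \cite[Theorem 2]{Tugnait2024}, which does not assume (\ref{irr}) and makes no claim about the support. $\;\Box$

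\smallskip
\noindent{\bf Remark 2}: When $n<mp$, the matrix $\hat\bG$ is singular and $L_\lambda$ is not strictly convex. Existence and uniqueness of $\hat\bD$ then need proof, which is why we have added them to the statement of Theorem 1. $\;\Box$

\section{Conclusions}
The support recovery theorem of \cite{Tugnait2024} was proved, with its original constants, by working directly with an arbitrary minimizer of the penalized loss. Convexity bounds its norm, one test direction confines it to the true support, and the optimality condition then bounds its error. Gaussianity enters only through Lemma 1, so the same argument applies to any positive semidefinite covariance estimates that satisfy (\ref{event}).

\appendices
\section{Proof of Proposition 1} \label{appA}
If $\bA_{S^c}={\bm 0}$, then $\bA_S=(\bG^\ast_{S,S})^{-1}(\bG^\ast\bA)_S$. Hence
\begin{equation}
 |\bA|_\infty\le\kappa_\Gamma|\bG^\ast\bA|_\infty\quad\mbox{whenever }\bA_{S^c}={\bm 0}\,. \label{kap}
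\end{equation}
For any $\bA$, we have
\[
 (\hat\bG-\bG^\ast)\bA=(\hat\bS_x-\bS_x^\ast)\bA\hat\bS_y+\bS_x^\ast\bA(\hat\bS_y-\bS_y^\ast)\,.
\]
Since $|\hat\bS_y|_\infty\le M+\epsilon\le2M$, (\ref{triple}) gives
\begin{equation}
 |(\hat\bG-\bG^\ast)\bA|_\infty\le3M\epsilon\,|\bA|_1\,. \label{pert}
\end{equation}
Define the gradient noise $\bW(\bD)=\nabla L(\bD)-\bG^\ast(\bD-\bD^\ast)$. By (\ref{grad}), it equals $(\hat\bG-\bG^\ast)\bD-(\hat\bS_x-\bS_x^\ast)+(\hat\bS_y-\bS_y^\ast)$, so
\begin{equation}
 |\bW(\bD)|_\infty\le\big(2+3M|\bD|_1\big)\epsilon\,. \label{noise}
\end{equation}

{\it Step 1: Size of a minimizer}. By (\ref{cond}) and (\ref{noise}), $|\nabla L(\bD^\ast)|_\infty=|\bW(\bD^\ast)|_\infty\le\lambda/3$. The convex function $L$ lies above its tangent plane at $\bD^\ast$. Therefore, for every $\bD$,
\begin{align*}
 &L_\lambda(\bD)-L_\lambda(\bD^\ast)\\
 &\quad\ge-\tfrac\lambda3\big(|\bD|_1+|\bD^\ast|_1\big)+\lambda\big(|\bD|_1-|\bD^\ast|_1\big)\\
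 &\quad=\tfrac{2\lambda}3\big(|\bD|_1-2|\bD^\ast|_1\big)\,.
\end{align*}
Thus $L_\lambda$ is coercive and attains its minimum, and any minimizer $\hat\bD$ has $|\hat\bD|_1\le2|\bD^\ast|_1$. Fix a minimizer and put $\bU=\hat\bD-\bD^\ast$. Using (\ref{cond}) and (\ref{noise}) again,
\begin{equation}
 \bG^\ast\bU=\nabla L(\hat\bD)-\bW(\hat\bD)\,,\quad|\bW(\hat\bD)|_\infty\le\frac{\alpha\lambda}2\,. \label{small}
\end{equation}

{\it Step 2: Support}. For every direction $\bH$, optimality gives
\begin{equation}
 \langle\nabla L(\hat\bD),\bH\rangle\le\lambda\big(|\hat\bD-\bH|_1-|\hat\bD|_1\big)\,. \label{opt}
\end{equation}
(Use convexity of $|\cdot|_1$ in $L_\lambda(\hat\bD-t\bH)-L_\lambda(\hat\bD)\ge0$, divide by $t$, and let $t\downarrow0$.) Put $r=|\hat\bD_{S^c}|_1$ and choose
\[
 \bH_{S^c}=\hat\bD_{S^c}\,,\qquad
 \bH_S=-\sum_{e\in S^c}(\bG^\ast_{S,S})^{-1}\bG^\ast_{S,e}\,\hat\bD_e\,.
\]
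The matrices in this sum are the transposes of those in (\ref{irr}), so $|\bH_S|_1\le(1-\alpha)r$. Consequently $|\bH|_1\le(2-\alpha)r$ and
\[
 |\hat\bD-\bH|_1-|\hat\bD|_1\le|\bH_S|_1-r\le-\alpha r\,.
\]
By construction, $\bG^\ast\bH$ vanishes on $S$ and $\bU-\bH$ vanishes on $S^c$, so the two are orthogonal. With (\ref{small}) and (\ref{opt}), this gives
\begin{align*}
 0&\le\langle\bH,\bG^\ast\bH\rangle=\langle\bU,\bG^\ast\bH\rangle=\langle\bG^\ast\bU,\bH\rangle\\
  &\le-\alpha\lambda r+\frac{\alpha\lambda}2(2-\alpha)r=-\frac{\alpha^2\lambda}2\,r\,.
\end{align*}
Hence $r=0$, that is, $\hat\bD_{S^c}={\bm 0}$.

{\it Step 3: Error}. The right side of (\ref{opt}) is at most $\lambda|\bH|_1$ for every $\bH$, so $|\nabla L(\hat\bD)|_\infty\le\lambda$ by duality. As $\bU_{S^c}={\bm 0}$, (\ref{kap}) and (\ref{small}) yield
\[
 |\bU|_\infty\le\kappa_\Gamma(\lambda+\alpha\lambda/2)\le\tfrac32\kappa_\Gamma\lambda\,.
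\]

Finally, suppose $3Ms\kappa_\Gamma\epsilon<1$. If $\bA_{S^c}={\bm 0}$ and $\hat\bG\bA={\bm 0}$, then (\ref{kap}) and (\ref{pert}) give $|\bA|_\infty\le3Ms\kappa_\Gamma\epsilon\,|\bA|_\infty$, so $\bA={\bm 0}$. Since $\hat\bG\succeq{\bm 0}$, it follows that $L_\lambda$ is strictly convex on $\{\bA:\bA_{S^c}={\bm 0}\}$. This subspace contains all minimizers, so there is only one. $\quad\Box$

\section{Technical Lemma and Proof of Theorem 1} \label{appB}
We use the following tail bound \cite[Example 2.11]{Wainwright2019}: if $\xi$ is chi-square with $N$ degrees of freedom and $0<\delta<1$, then
\begin{equation}
 P\big(|\xi/N-1|\ge\delta\big)\le2e^{-N\delta^2/8}\,. \label{chi}
\end{equation}
The next lemma is standard. We prove it by polarization, as in \cite[Lemma 1]{Ravikumar2011}.

\smallskip
\noindent{\bf Lemma 1}. If $\tau>2$ and $\epsilon=\epsilon_n<M$, then (\ref{event}) holds with probability $>1-2/p^{\tau-2}$. $\quad\bullet$

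\noindent{\it Proof}. Put $\delta=\epsilon/(m\bar\sigma_{xy})$. All entries of $\bS_x^\ast$ and $\bS_y^\ast$ are at most $\bar\sigma_{xy}$ in magnitude, so $M\le m\bar\sigma_{xy}$ and $\delta<1$. Write $x_ix_j=u_+^2-u_-^2$ with $u_\pm=(x_i\pm x_j)/2$. These are centered Gaussian variables whose variances $v_\pm$ satisfy $v_++v_-\le\bar\sigma_{xy}$. Thus
\[
 [\hat\bS_x-\bS_x^\ast]_{ij}=v_+(\xi_+/n_x-1)-v_-(\xi_-/n_x-1)\,,
\]
where $\xi_\pm$ are chi-square with $n_x$ degrees of freedom, and a term with zero variance is omitted. By (\ref{chi}), this entry exceeds $\delta\bar\sigma_{xy}=\epsilon/m$ in magnitude with probability at most
\[
 4e^{-n\delta^2/8}=4(4m^2p^\tau)^{-400}<1/(m^2p^\tau)\,.
\]
The same holds for $\hat\bS_y$. Take a union bound over the $2m^2p^2$ entries. If none exceeds $\epsilon/m$ in magnitude, every block has Frobenius norm at most $\epsilon$. $\quad\Box$

\smallskip
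\noindent{\it Proof of Theorem 1}. Let $\epsilon=\epsilon_n$. By (\ref{size}), $\epsilon<M$ and $9Ms\kappa_\Gamma\epsilon<1$. We work on the event (\ref{event}), which has the required probability by Lemma 1.

It remains to check (\ref{cond}). If $s=0$, it reads $\alpha\lambda\ge8\epsilon$ and holds by (\ref{lam}). Otherwise pick $e\in S$ and take Frobenius norms in
\[
 {\bm I}_{m^2}=\sum_{f\in S}[(\bG^\ast_{S,S})^{-1}]_{e,f}\,\bG^\ast_{f,e}\,.
\]
Since $\|\bG^\ast_{f,e}\|_F\le M^2$, we get $\kappa_\Gamma M^2\ge1$. Also, (\ref{grad}) and (\ref{kap}) give $|\bD^\ast|_1\le s|\bD^\ast|_\infty\le2s\kappa_\Gamma M$. Hence
\begin{equation}
 4\big(2+3M|\bD^\ast|_1\big)\le8+24s\kappa_\Gamma M^2\le32s\kappa_\Gamma M^2\,. \label{need}
\end{equation}
On the other hand, $M_\Sigma\ge M$ implies $C_{M\kappa}\ge3$. The denominator of $\bar C_\alpha$ exceeds $4M(1-\alpha)$, so $1/\bar C_\alpha\ge4M$. Therefore
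\[
 \alpha\lambda\ge\alpha K\epsilon\ge36s\kappa_\Gamma M^2\epsilon\,,
\]
and (\ref{cond}) follows from (\ref{need}).

Proposition 1 now gives existence, uniqueness, part (ii), and
\[
 |\hat\bD-\bD^\ast|_\infty\le\tfrac32\kappa_\Gamma\lambda=\tfrac12C_{b1}\epsilon\,,
\]
which implies (i). Part (iii) holds because $\hat\bD-\bD^\ast$ has at most $s$ nonzero blocks. Since $\bD^\ast$ is symmetric, $\hat\bD_{sym}$ also vanishes on $S^c$ and obeys the same error bound. Under the hypothesis of (iv), this bound is smaller than the norm of each nonzero block of $\bD^\ast$. The nonzero blocks of $\hat\bD_{sym}$, and those of $\hat\bD$, are then exactly the ones indexed by $S$. This proves (iv). $\quad\Box$

\begin{thebibliography}{14}

\bibitem{Kolar2014} M.\ Kolar, H.\ Liu and E.P.\ Xing, ``Graph estimation from multi-attribute data,'' {\em J.\ Mach.\ Learn.\ Res.}, vol.\ 15, 2014.

\bibitem{Tugnait2024} J.K.\ Tugnait, ``Learning high-dimensional differential graphs from multi-attribute data,'' {\em IEEE Trans.\ Signal Process.}, vol.\ 72, 2024; arXiv:2312.03761.

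\bibitem{Zhang2014} T.\ Zhang and H.\ Zou, ``Sparse precision matrix estimation via lasso penalized D-trace loss,'' {\em Biometrika}, vol.\ 101, 2014.

\bibitem{Yuan2017} H.\ Yuan, R.\ Xi, C.\ Chen and M.\ Deng, ``Differential network analysis via lasso penalized D-trace loss,'' {\em Biometrika}, vol.\ 104, 2017.

\bibitem{Jiang2018} B.\ Jiang, X.\ Wang and C.\ Leng, ``A direct approach for sparse quadratic discriminant analysis,'' {\em J.\ Mach.\ Learn.\ Res.}, vol.\ 19, 2018.

\bibitem{Tugnait2025} J.K.\ Tugnait, ``Learning multi-attribute differential graphs with non-convex penalties,'' arXiv:2505.09748, 2025.

\bibitem{Wainwright2009} M.J.\ Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' {\em IEEE Trans.\ Inf.\ Theory}, vol.\ 55, 2009.

\bibitem{Ravikumar2011} P.\ Ravikumar, M.J.\ Wainwright, G.\ Raskutti and B.\ Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' {\em Electron.\ J.\ Statist.}, vol.\ 5, 2011.

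\bibitem{Lin2016} L.\ Lin, M.\ Drton and A.\ Shojaie, ``Estimation of high-dimensional graphical models using regularized score matching,'' {\em Electron.\ J.\ Statist.}, vol.\ 10, 2016; arXiv:1507.00433.

\bibitem{Janofsky2018} E.\ Janofsky, ``Learning high-dimensional graphical models with regularized quadratic scoring,'' arXiv:1809.05638, 2018.

\bibitem{Lee2015} J.D.\ Lee, Y.\ Sun and J.E.\ Taylor, ``On model selection consistency of regularized M-estimators,'' {\em Electron.\ J.\ Statist.}, vol.\ 9, 2015; arXiv:1305.7477.

\bibitem{vdGB2009} S.A.\ van de Geer and P.\ B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' {\em Electron.\ J.\ Statist.}, vol.\ 3, 2009; arXiv:0910.0722.

\bibitem{Tropp2004} J.A.\ Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' {\em IEEE Trans.\ Inf.\ Theory}, vol.\ 50, 2004.

\bibitem{Wainwright2019} M.J.\ Wainwright, {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge Univ.\ Press, 2019.

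\end{thebibliography}

\end{document}
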